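\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title[Identification without knowing the graph]{A criterion for identifying combinatorially symmetric Hidden Markov Models without knowing their graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite, irreducible, combinatorially symmetric Markov chain whose dynamics is known exactly on a set of observed states, and whose graph is unknown. We give a forcing rule under which the chain is \emph{universally identifiable}: up to relabelling, no other Markov chain with at most as many states produces the observations, and every finite irreducible reversible chain which produces them lumps onto it. The rule applies to every chain on a rectangular lattice observed on two opposite faces, and more generally whenever the true graph satisfies the Two-Points Condition. On locally tree-like graphs with $S$ vertices, the least number of observed states for which almost every chain is universally identifiable equals the number of leaves, up to $o(S)$. For random regular graphs of fixed degree at least three it is $O(S/\log S)$ with high probability, although their zero forcing sets have linear size.
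\end{abstract}
\maketitle

\section{Introduction}
In many applications of Hidden Markov Models, such as the kinetics of single molecules, a few states can be seen and all others look alike. Whether the hidden mechanism is determined by such observations is a question which goes back to Blackwell and Koopmans~\cite{bk}. In general it is not. A linear change of basis among the hidden states preserves the observations, and often produces a continuum of equivalent Markov chains~\cite{iak,kienker}.

The usual remedy is to restrict the structure of the model. Burgarth~\cite{burgarth} proved that a combinatorially symmetric chain with a \emph{known} graph is determined by its dynamics on a zero forcing set; see~\cite{vwtc} for a related result on undirected networks. Bl{\aa}sten, Isozaki, Lassas and Lu~\cite{bill1,bill2} recover the graph as well, within the class of reversible chains whose graphs satisfy their Two-Points Condition. Other methods assume that the model is sparse with random emissions~\cite{sklv}, or that the hidden network is a sparse random graph~\cite{ahk}. In each case the true model is compared only with models which obey the same structural assumption. It remains possible that a chain with an entirely different graph explains the data equally well.

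Here we remove the structural assumption on the competing model. Our starting point is the remark in~\cite{burgarth} that the zero forcing argument makes no use of the positivity of transition probabilities. We find that positivity can take the place of knowing the graph. We give a colouring rule (Theorem~\ref{main}) under which a chain with $S$ states is unique among \emph{all} Markov chains with at most $S$ states, whether sparse or dense, directed or undirected. Under the same rule, every reversible chain of any finite size with the same observations reduces to the true one by merging states. The proof is constructive. The Two-Points Condition implies the rule (Theorem~\ref{twopoints}), so that condition is needed for the true graph only, and the true chain need not be reversible.

We then return to the question of~\cite{burgarth} of how many states must be observed. For graphs of large girth with a well spread observed set, we obtain a necessary and sufficient criterion for almost every chain to be identifiable in this strong sense (Theorem~\ref{girth}). It follows that on locally tree-like graphs the required number of states is the number of leaves, up to $o(S)$ (Corollary~\ref{count}). On a random regular graph $O(S/\log S)$ states suffice for almost every chain. Zero forcing needs a positive fraction of the states there, even when the graph is given.

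The use of first arrival times to localise a vector comes from the boundary control method~\cite{belishev} and its discrete version in~\cite{bill1}. The restrictions which positivity imposes on a change of basis are the subject of positive realisation theory~\cite{bf}. They have been used to prove uniqueness for non-negative matrix factorisations~\cite{ds} and for models with two aliased states~\cite{wn}. Our rule combines these two ideas. All results concern exact data, and we prove no bounds on sample size.

\section{Setup}
Let $P$ be a row stochastic matrix on a set $V$ of $S$ states. We assume throughout that $P$ is combinatorially symmetric, so that $P_{xy}>0$ if and only if $P_{yx}>0$. Its positive off-diagonal entries define a simple graph $G$, which we assume to be connected. Diagonal entries may vanish. A non-empty set $A\subseteq V$ is \emph{observed}, and the other states are \emph{hidden}. The data are the probabilities $(P^n)_{ab}$ for $a,b\in A$ and $n\ge0$. These can be estimated from a single trajectory~\cite[Lemma~1]{burgarth}.

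A stochastic matrix $P'$ on a finite set $V'\supseteq A$ is \emph{equivalent} to $P$ if it has the same data. Nothing is assumed about the non-zero pattern of $P'$. By a \emph{reversible} chain we mean an irreducible chain which satisfies detailed balance. We say that $P'$ \emph{lumps onto} $P$ if there is a surjection $\pi:V'\to V$ with $\pi^{-1}(a)=\{a\}$ for $a\in A$ and
\[
\sum_{j\in\pi^{-1}(y)}P'_{ij}=P_{\pi(i)y}\qquad(i\in V',\ y\in V).
\]

\begin{defn}[Universal identifiability]\label{univ}
The chain $P$ is universally identifiable from $A$ if
\begin{itemize}
\item[(a)] every equivalent chain with at most $S$ states is $P$, up to a relabelling of the hidden states; and
\item[(b)] every equivalent reversible chain lumps onto $P$.
\end{itemize}
\end{defn}

If $P$ is not reversible, (b) says that no reversible chain is equivalent to it.

To state the rule, colour a set $B\supseteq A$ blue and $W=V\setminus B$ white. For $w\in W$ and $b\in B$, let $d_B(w,b)$ be the least length of a path from $w$ to $b$ on which only $b$ is blue, or $\infty$ if there is none. For $Y\subseteq W$ put $d_B(Y,b)=\min_{y\in Y}d_B(y,b)$. The ordinary distance in $G$ is denoted by $d$. For $n\ge1$ define
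\[
F_n=(P_{WW})^{n-1}P_{WB},\qquad E_n=P_{BW}(P_{WW})^{n-1}.
\]
The entries $(F_n)_{wb}$ and $(E_n)_{bw}$ vanish for $n<d_B(w,b)$ and are positive for $n=d_B(w,b)$.

\begin{defn}[Timed forcing]\label{rule}
Let $a$ be a blue vertex whose set $Y$ of white neighbours is non-empty. Call a row vector $t\in\mathbb{R}^W$ \emph{silent} if $(tF_n)_b=0$ for all $b\in B$ and $1\le n<d_B(Y,b)$. Call a column vector $u\in\mathbb{R}^W$ silent if $(E_nu)_b=0$ for the same $b$ and $n$. We say that $a$ \emph{forces} $Y$ if
\begin{itemize}
\item[(F1)] every silent row and every silent column is supported on $Y$; and
\item[(F2)] there are blue vertices $b_y$, $y\in Y$, such that $r_y=d_B(y,b_y)$ is finite and the balls $\{w\in W:d_B(w,b_y)\le r_y\}$ are pairwise disjoint.
\end{itemize}
In that case all of $Y$ may be coloured blue. If some sequence of forces starting from $B=A$ colours every vertex, $A$ is a \emph{timed forcing set} for $P$.
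\end{defn}

Vectors supported on $Y$ are always silent. Condition (F1) asks that every other vector reveals itself by arriving too early somewhere. Condition (F2) holds automatically if $|Y|=1$.

\section{Main result}
We write $e_x$ for the unit column vector at $x$, and $\one$ for the vector of ones. The first step is a variant of the uniqueness of minimal linear realisations~\cite{hk}.

\begin{lemm}\label{linear}
Let $A$ be a timed forcing set for $P$. Let $P'$ be an equivalent chain which has at most $S$ states or is reversible. Then there are real matrices $T$ and $U$, indexed by $V'\times V$ and $V\times V'$, with
\begin{equation}\label{inter}
P'T=TP,\qquad UP'=PU,\qquad UT=I,
\end{equation}
and with the following properties.
\begin{itemize}
\item[(i)] For $a\in A$, row $a$ and column $a$ of both $T$ and $U$ are the unit vectors at $a$.
\item[(ii)] $T$ has no zero row and $U$ has no zero column.
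\item[(iii)] $\Pi=TU$ is an orthogonal projection for an inner product $\sum_{i\in V'}\mu_if_ig_i$ with positive weights $\mu_i$.
\end{itemize}
\end{lemm}

\begin{proof}
Let $R$ have the columns $P^ne_a$, and let $O$ have the rows $e_a^{\top}P^n$, for $a\in A$ and $0\le n\le\tau$. We claim that both have rank $S$ for some $\tau<S$. This is clear if $A=V$. Otherwise consider the first force, and a row $t$ with $tP^ne_a=0$ for all $n\ge0$ and $a\in A$. Every $tP^n$ is supported on $W$, so $tF_n=0$ for all $n$. By (F1), $t$ is supported on $Y$. By (F2), the ball around $b_y$ contains no vertex of $Y$ other than $y$. Hence
\begin{equation}\label{anchor}
(tF_{r_y})_{b_y}=t_y\,(F_{r_y})_{yb_y}\quad\text{for every row $t$ supported on $Y$},
\end{equation}
and the last factor is positive. So $t=0$. The argument for columns is the same, and the Cayley--Hamilton theorem gives the claim.

Form $R'$ and $O'$ from $P'$ in the same way. Equivalence gives $O'R'=OR$ and $O'P'R'=OPR$. Choose one-sided inverses with $RR^+=I=O^+O$, and put $T=R'R^+$ and $U=O^+O'$. Then
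\[
UT=I,\qquad UP'T=P,\qquad UR'=R,\qquad O'T=O.
\]
In particular $Ue_a=e_a$ and $e_a^{\top}T=e_a^{\top}$ for $a\in A$. If $|V'|\le S$, then $|V'|=S$ and $U=T^{-1}$, and all assertions follow.

Now let $P'$ be reversible with stationary distribution $\mu$. It is self-adjoint for the inner product in (iii), so $O'R'$ is the Gram matrix of the columns of $R'$, up to positive row factors. The range $H$ of $R'$ therefore has dimension $S$, and $\ker O'=H^\perp$. The same holds with $\tau+1$ in place of $\tau$, which shows that $H$ is invariant under $P'$. The idempotent $\Pi$ has rank $S$, maps into $H$ and annihilates $H^\perp$. It is thus the orthogonal projection onto $H$, and it commutes with $P'$. This gives $P'T=\Pi P'T=TP$ and $UP'=UP'\Pi=PU$. For $a\in A$ we have $e_a\in H$, so $Te_a=\Pi e_a=e_a$ and $e_a^{\top}U=e_a^{\top}\Pi=e_a^{\top}$. This proves (i).

Finally, let $\nu$ be the stationary row of $P$. The vectors $T\one$ and $\nu U$ are fixed by $P'$ and are positive on $A$. Since $P'$ is irreducible they are positive everywhere, which proves (ii).
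\end{proof}

It remains to control the signs and zeros of $T$ and $U$. Call $B\supseteq A$ \emph{matched} if there are disjoint non-empty sets $C_b\subseteq V'$, $b\in B$, with the following two properties. For $i\notin C_b$ we have $T_{ib}=U_{bi}=0$. For $i\in C_b$ the entries $T_{ib}$ and $U_{bi}$ are positive, and they are the only non-zero entries of row $i$ of $T$ and column $i$ of $U$.

\begin{lemm}\label{step}
In the setting of Lemma~\ref{linear}, if $B$ is matched and $a\in B$ forces $Y$, then $B\cup Y$ is matched.
\end{lemm}

\begin{proof}
Put $B'=\bigcup_bC_b$ and $W'=V'\setminus B'$. The matrices $T$ and $U$ are block diagonal, with non-negative blue blocks $T_B,U_B$ and white blocks $T_W,U_W$. Reading Equation~\eqref{inter} block by block gives
\begin{align*}
F_n'&:=T_WF_n=(P'_{W'W'})^{n-1}P'_{W'B'}T_B\ \ge0,\\
E_n'&:=E_nU_W=U_BP'_{B'W'}(P'_{W'W'})^{n-1}\ \ge0,
\end{align*}
and, since $U_WT_W=I$,
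\begin{equation}\label{factor}
E_k'F_n'=E_kF_n\qquad(k,n\ge1).
\end{equation}
Whenever an entry on the right of~\eqref{factor} vanishes, every term of the corresponding sum on the left must vanish.

We first locate the states of $P'$ which correspond to $Y$. Put
\[
Y^+=\{i\in W':(E_1')_{ai}>0\},\qquad Y^-=\{i\in W':(F_1')_{ia}>0\}.
\]
For $n<d_B(Y,b)$ we have $(E_1F_n)_{ab}=0$, and hence $(F_n')_{ib}=0$ for all $i\in Y^+$. So for $i\in Y^+$, row $i$ of $T_W$ is silent, and by (F1) it is supported on $Y$. It is non-negative by~\eqref{anchor} and $F_{r_y}'\ge0$, and non-zero by Lemma~\ref{linear}(ii). Therefore $(F_1')_{ia}=\sum_{y\in Y}T_{iy}P_{ya}>0$, that is, $i\in Y^-$. In the same way, for $i\in Y^-$, column $i$ of $U_W$ is non-zero, non-negative and supported on $Y$, and $i\in Y^+$. Thus $Y^+=Y^-$.

Next we show that none of these states mixes two vertices of $Y$. For distinct $y,z\in Y$, the disjointness in (F2) gives $(E_{r_y}F_{r_z})_{b_yb_z}=0$. For $i\in Y^+$, the term $(E'_{r_y})_{b_yi}(F'_{r_z})_{ib_z}$ is a positive multiple of $U_{yi}T_{iz}$, by~\eqref{anchor} and its analogue for columns. Hence $U_{yi}T_{iz}=0$. Row $i$ of $T$ and column $i$ of $U$ are therefore supported on one and the same vertex of $Y$. Let $C_y$ consist of those $i\in Y^+$ for which this vertex is $y$.

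It remains to exclude entries outside $C_y$. From $E_1=E_1'T_W$ we obtain
\[
P_{ay}=\sum_{i\in Y^+}(E_1')_{ai}T_{iy}=P_{ay}\sum_{i\in C_y}U_{yi}T_{iy}.
\]
So the last sum equals $1$, and $C_y$ is non-empty. Let $g$ agree with $Te_y$ on $C_y$ and vanish elsewhere. Then $Ug=e_y$, so $Te_y=\Pi g$. Lemma~\ref{linear}(iii) gives $\|Te_y\|\le\|g\|$. Since $g$ is a restriction of $Te_y$, it follows that $Te_y=g$. The map $t\mapsto t\Pi$ on rows is an orthogonal projection for the weights $1/\mu_i$, so the same argument shows that row $y$ of $U$ vanishes outside $C_y$.
\end{proof}

\begin{thm}\label{main}
Let $P$ be a combinatorially symmetric Markov chain with a connected graph. If $A$ is a timed forcing set for $P$, then $P$ is universally identifiable from $A$.
\end{thm}

\begin{proof}
Take $P'$, $T$ and $U$ as in Lemma~\ref{linear}. The set $A$ is matched, with $C_a=\{a\}$. By Lemma~\ref{step}, $V$ is matched. Since $T$ has no zero row, the sets $C_x$ partition $V'$. If $|V'|\le S$ they are singletons, and $P'=TPT^{-1}$ has the same pattern as $P$. So $P'$ is irreducible in both cases. The vector $T\one$ is fixed by $P'$ and equals $1$ on $A$, hence $T\one=\one$. Thus $T$ is the zero-one matrix of the map $\pi$ which sends $C_x$ to $x$. The equation $P'T=TP$ now says that $P'$ lumps onto $P$. If $|V'|\le S$, then $\pi$ is a relabelling.
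\end{proof}

The rule can be tested on the data, and this gives a reconstruction method. Suppose we know $P$ up to a block diagonal similarity which is positive diagonal on $B$ and arbitrary on $W$. For $B=A$, such a matrix is supplied by the Ho--Kalman algorithm~\cite{hk}. For blue $b,b'$ we can compute
\[
\delta(b,b')=1+\min\{n:(E_1F_n)_{bb'}\ne0\},
\]
the least length of a walk from $b$ to $b'$ with a non-empty white interior. This gives $d_B(Y,b)=\delta(a,b)-1$, and hence the two spaces of silent vectors.

We claim that a blue vertex $a$ with $Y\ne\emptyset$ forces if and only if these spaces have a common dimension $k$ and there are blue $b_1,\dots,b_k$ with finite $r_i=d_B(Y,b_i)$ and $\delta(b_i,b_j)>r_i+r_j$ for $i\ne j$. Indeed, the inequalities say that the $k$ balls of radii $r_i$ are disjoint. Each ball meets $Y$, and $|Y|\le k$ always holds, so $|Y|=k$ and (F1) and (F2) follow. For the converse take the vertices $b_y$.

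By~\eqref{anchor}, the basis of silent rows dual to the functionals $t\mapsto(tF_{r_i})_{b_i}$ consists of positive multiples of the $e_y^{\top}$. Its dual basis of silent columns consists of positive multiples of the $e_y$. These columns, together with the common kernel of these rows, give the required block form for $B\cup Y$. At the end $P$ is known up to a positive diagonal similarity, which is removed using $P\one=\one$. When the forces have bounded size, each step takes polynomially many arithmetic operations.

\section{How many states must be observed}
Condition (F1) depends on the transition probabilities. We now give conditions on the graph alone. Following~\cite{bill1,bill2}, call $x\in X\subseteq V$ an \emph{extreme point} of $X$ if $x$ is the unique vertex of $X$ nearest to some observed vertex. The \emph{Two-Points Condition} asks that every set of at least two vertices has at least two extreme points.

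\begin{thm}\label{twopoints}
If a connected graph $G$ satisfies the Two-Points Condition with respect to $A$, then every chain with graph $G$ is universally identifiable from $A$.
\end{thm}

\begin{proof}
We find a force for every $B$ with $A\subseteq B\ne V$. If $|W|=1$, any neighbour of the white vertex forces it. Otherwise let $y$ be an extreme point of $W$, and let $a$ precede $y$ on a shortest path from the corresponding observed vertex. Then $a$ is blue and $y$ is its only white neighbour, so (F2) holds.

Suppose that the support $X$ of a silent row $t$ is not contained in $\{y\}$. Then $X\cup\{y\}$ has an extreme point $x\ne y$. Let $b$ be the last blue vertex on a shortest path to $x$ from the corresponding observed vertex. For every other $w\in X\cup\{y\}$,
\[
n:=d_B(x,b)=d(x,b)<d(w,b)\le d_B(w,b).
\]
Hence $n<d_B(y,b)$ and $(tF_n)_b=t_x(F_n)_{xb}\ne0$, a contradiction. Columns are treated in the same way, and Theorem~\ref{main} applies.
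\end{proof}

For example, take the Cartesian product of any connected graph with a path, and observe the first and last layers. In any set of vertices, those in the lowest and highest occupied layers are extreme points. So $2n$ observed states determine every chain on the $n\times m$ lattice without knowledge of the graph, compared with the $n$ states used in~\cite{burgarth} when the graph is known. Trees observed at their leaves also satisfy the condition, as do hexagonal, triangular and graphite lattices with suitable boundaries~\cite{bill1,bill2}.

The proof shows that the Two-Points Condition makes $A$ a zero forcing set. To use fewer states we allow an exceptional set of parameters. \emph{Almost every} chain with graph $G$ refers to Lebesgue measure on the off-diagonal transition probabilities. All statements below also hold within the reversible chains $P_{xy}=c_{xy}/\sum_zc_{xz}$, with Lebesgue measure on positive symmetric weights $c_{xy}$ on the edges and the diagonal.

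An \emph{assignment} is a family of disjoint, possibly empty sets $W_b\subseteq W$, $b\in B$, such that each $W_b\cup\{b\}$ induces a connected subgraph. The next lemma is in the spirit of structural controllability~\cite{lin}.

\begin{lemm}\label{generic}
Fix $B$ and an assignment. For almost every chain, the square matrix with entries $(F_n)_{wb}$, whose rows are indexed by $w\in\bigcup_bW_b$ and whose columns are indexed by the pairs $(b,n)$ with $1\le n\le|W_b|$, is non-singular. The same holds with $(E_n)_{bw}$ in place of $(F_n)_{wb}$.
\end{lemm}

\begin{proof}
The determinant is a polynomial $D(M)$, defined for every real matrix $M$ supported on the edges and the diagonal. Its vanishing is unaffected by diagonal similarities and by non-zero scalar factors.

Choose a spanning tree of each $W_b\cup\{b\}$, rooted at $b$. Let $M_0$ have the entry $1$ from each $w\in W_b$ to its parent, distinct diagonal entries $\theta_w$, and zeros elsewhere. For $M_0$ the matrix in the statement is block diagonal, and for $w\in W_b$,
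\[
\sum_{n\ge1}(F_n)_{wb}\,z^{-n}=\prod_v\frac{1}{z-\theta_v},
\]
where $v$ runs over the white vertices of the tree path from $w$ to $b$. These functions are linearly independent, because a deepest vertex occurring in a linear combination contributes a pole of its own. A non-zero combination has a denominator of degree at most $|W_b|$, so its coefficients of $z^{-1},\dots,z^{-|W_b|}$ cannot all vanish. Thus $D(M_0)\ne0$.

Add small positive entries from parents to children. The determinant stays non-zero, and the resulting matrix is diagonally similar to a symmetric one because its graph is a forest. So $D$ does not vanish identically on symmetric matrices. Choose a symmetric $M$ with $D(M)\ne0$ which is positive on all edges and on the diagonal. If $\rho$ and $v$ are its Perron eigenvalue and eigenvector, then $P_{xy}=M_{xy}v_y/(\rho v_x)$ is a reversible chain with graph $G$. Both $P$ and $P^{\top}$ are diagonally similar to $M/\rho$. Hence $D(P)D(P^{\top})$ does not vanish identically on either family of chains, and its zeros have measure zero.
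\end{proof}

There is also a simple obstruction. We say that $y$ \emph{dominates} $x\ne y$ if every neighbour of $x$ is equal or adjacent to $y$.

\begin{lemm}\label{dominate}
Suppose that $x$ and $y$ are hidden, that $y$ dominates $x$, and that $P_{xx}<P_{yy}$. Then there is an equivalent chain on $V$ which is not a relabelling of $P$. If $P$ is reversible, it can be chosen reversible.
\end{lemm}

\begin{proof}
Let $\nu$ be the stationary distribution, and put $M_{vw}=\sqrt{\nu_v/\nu_w}\,P_{vw}$. Let $\Omega$ be the rotation whose rows $x$ and $y$ are $ce_x^{\top}+se_y^{\top}$ and $ce_y^{\top}-se_x^{\top}$, and whose other rows are those of $I$. Here $s>0$ is small and $c=\sqrt{1-s^2}$. For $M'=\Omega M\Omega^{\top}$ and $w\notin\{x,y\}$ we find
\begin{align*}
M'_{xw}&=cM_{xw}+sM_{yw},& M'_{xy}&=c^2M_{xy}-s^2M_{yx}+cs(P_{yy}-P_{xx}),\\
M'_{yw}&=cM_{yw}-sM_{xw},& M'_{xx}&=P_{xx}+s^2(P_{yy}-P_{xx})+cs(M_{xy}+M_{yx}).
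\end{align*}
By the hypotheses these entries are non-negative for small $s$. So are the entries in the transposed positions, and $M'_{yy}$. The vector $f=\Omega\sqrt{\nu}$ is positive, satisfies $M'f=f$, and agrees with $\sqrt{\nu}$ on $A$. Hence $P'_{vw}=M'_{vw}f_w/f_v$ is an equivalent chain, which is reversible if $M$ is symmetric. Its entry $P'_{xx}$ is slightly larger than $P_{xx}$, so for small $s$ it is not a diagonal entry of $P$.
\end{proof}

Call a blue set \emph{$m$-dense} if it has an assignment which covers all white vertices and has $|W_b|\le m$ for all $b$. This property passes to supersets: in a spanning tree of $W_b\cup\{b\}$, send each white vertex to the first blue vertex on its way to $b$. On graphs without short cycles, domination turns out to be the only obstruction for such sets.

\begin{thm}\label{girth}
Let $G$ be connected, let $A$ be $m$-dense with $m\ge1$, and suppose that no hidden vertex lies on a cycle of length at most $14m$. Then almost every chain with graph $G$ is universally identifiable from $A$ if and only if no hidden vertex dominates another.
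\end{thm}

\begin{proof}
Necessity follows from Lemma~\ref{dominate}, since $P_{xx}<P_{yy}$ holds on a set of positive measure.

For sufficiency, let $P$ satisfy the conclusion of Lemma~\ref{generic} for all of the finitely many blue sets and assignments. Let $A\subseteq B\ne V$, and fix an assignment $(W_b)$ showing that $B$ is $m$-dense. By Theorem~\ref{main} it suffices to find a force. Condition (F1) holds as soon as there is an assignment $(W_b^*)$ with
\begin{equation}\label{budget}
\bigcup_bW_b^*=W\setminus Y,\qquad |W_b^*|<d_B(Y,b)\quad\text{for all }b\in B.
\end{equation}
Indeed, the restriction of a silent vector to $W\setminus Y$ then lies in the kernel of a non-singular matrix from Lemma~\ref{generic}.

Suppose first that some white vertex $x$ is a leaf. As $x$ is not dominated by a hidden vertex, its neighbour $a$ is blue and has no other white neighbour. So $Y=W_a=\{x\}$, and $d_B(Y,b)=\infty$ for $b\ne a$. Removing $x$ from the assignment gives~\eqref{budget}, and $a$ forces.

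Now suppose that no white vertex is a leaf. We show that every blue vertex $a$ with a white neighbour forces. Call $h(v)=d(a,v)$ the \emph{level} of $v$. The neighbours of $v$ at levels $h(v)-1$ and $h(v)+1$ are its \emph{parents} and \emph{children}. Let $w$ be white with $h(w)\le6m$. Since $w$ lies on no cycle of length at most $12m+2$, it has exactly one parent, all its other neighbours are children, and it is the only parent of each of them. It has at least one child.

Call the components of the sets $W_b$ \emph{cells}, and call $b$ the \emph{owner} of the cells of $W_b$. A cell has at most $m$ vertices and is adjacent to its owner. A cell within the first $6m$ levels is a tree which descends from a unique \emph{top} vertex. If the parent of the top is white, the owner must be a child of a vertex of the cell.

It follows that from any white vertex of level at most $4m+1$, some descending path reaches a blue vertex within $2m$ steps. Within $m$ steps, any descending path leaves the current cell. If it arrives at a white vertex, this is the top of a new cell, whose owner can be reached by descending at most $m$ further steps.

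We can now verify (F2). For $y\in Y$, let $b_y$ be the first blue vertex on such a path from $y$. Then $b_y\ne a$ and $r_y\le2m$. If the balls belonging to distinct $y,z\in Y$ met, there would be a walk from $y$ to $z$ of length at most $8m$ which avoids $a$. Then $y$ would lie on a cycle of length at most $8m+2$, which is excluded.

For~\eqref{budget}, we redirect the assignment away from $a$. Let $K$ be the union of the cells which contain a vertex of level at most $3m+2$. All levels in $K$ are at most $4m+1$. For $w\in K$, let $\sigma(w)$ be the next vertex on a shortest descending path from $w$ to a blue vertex. The map $\sigma$ is injective, since $w$ is the only parent of $\sigma(w)$. So $K\setminus Y$ splits into maximal paths of the form $w,\sigma(w),\sigma^2(w),\dots$, which we call \emph{rays}. A ray starts at level at least $2$ and has at most $2m$ vertices.

The image under $\sigma$ of the last vertex of a ray is either a blue vertex $b$, or the top of a cell outside $K$, with some owner $b$. In both cases give the ray to $b$. Cells outside $K$ stay with their owners. This defines an assignment $(W_b^*)$ which covers $W\setminus Y$.

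A vertex $b$ which receives a ray is a descendant of that ray, and it has a unique parent. The ray ends either at this parent, if the parent is in $K$, or otherwise just above the top of the parent's cell. So $b$ receives at most one ray. If $W_b^*$ consists of a ray alone, its levels lie between $2$ and $h(b)-1$, and so $|W_b^*|\le h(b)-2$. If $b$ keeps a cell, then $h(b)\ge3m+2$, and
\[
|W_b^*|\le m+2m\le h(b)-2.
\]
Since $d_B(Y,b)\ge h(b)-1$, this proves~\eqref{budget}.
\end{proof}

Let $u(G)$ be the least size of a set from which almost every chain with graph $G$ is universally identifiable. Let $\lambda(G)$ be the number of leaves. Let $c_\ell$ be the number of vertices on cycles of length at most $\ell$, and $n_\Delta$ the number of vertices with a neighbour of degree greater than $\Delta$. We call a sequence of connected graphs with $S\to\infty$ \emph{locally tree-like} if $c_\ell=o(S)$ for each fixed $\ell$, and $\limsup_S n_\Delta/S\to0$ as $\Delta\to\infty$.

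\begin{corr}\label{count}
For every connected graph with $S\ge3$ vertices and all positive integers $q$ and $\Delta$,
\begin{equation}\label{bounds}
\lambda(G)\le u(G)\le\lambda(G)+\frac Sq+1+c_{14\Delta q}+n_\Delta.
\end{equation}
Along any locally tree-like sequence, $u(G)=\lambda(G)+o(S)$. For a uniformly random $\Delta$-regular graph with fixed $\Delta\ge3$, we have $u(G)=O(S/\log S)$ with probability tending to one.
\end{corr}

\begin{proof}
Suppose that almost every chain is universally identifiable from $A$. By Lemma~\ref{dominate}, the neighbour of a hidden leaf is observed and has no other hidden neighbour. It is not a leaf itself, since $S\ge3$. Sending each observed leaf to itself and each hidden leaf to its neighbour is therefore an injection into $A$.

For the upper bound, root a spanning tree. Repeatedly mark a deepest vertex whose remaining subtree has at least $q$ vertices, and delete that subtree. Finally mark the root. At most $S/q+1$ vertices are marked. Let $A$ consist of these, the leaves of $G$, and the vertices counted by $c_{14\Delta q}$ and $n_\Delta$. Assign each hidden vertex to its nearest observed ancestor. An observed vertex has at most $\Delta$ hidden neighbours, and fewer than $q$ vertices are assigned through each. So $A$ is $\Delta q$-dense. A dominated vertex is a leaf or lies on a cycle of length $3$ or $4$, so no hidden vertex is dominated. Theorem~\ref{girth} gives~\eqref{bounds}.

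The second assertion follows by letting first $S$, and then $q$ and $\Delta$, tend to infinity. For a random $\Delta$-regular graph we have $\lambda=n_\Delta=0$, and the graph is connected with probability tending to one. The first moment count of cycles in the configuration model gives $\mathbb{E}\,c_\ell=O((\Delta-1)^\ell)$ for $\ell=O(\log S)$; see~\cite{bollobas}. Take $q$ maximal with $14\Delta q\le\frac12\log_{\Delta-1}S$, and apply Markov's inequality.
\end{proof}

The formula $u(G)=\lambda(G)+o(S)$ applies, for instance, in probability to the giant component of a supercritical Erd\H{o}s--R\'enyi graph of fixed mean degree. For trees, Theorem~\ref{twopoints} gives $u(G)=\lambda(G)$ exactly when $S\ge3$. The zero forcing number of a random regular graph of fixed degree at least three is linear in $S$~\cite{kks}, so the last bound is beyond the reach of both zero forcing and the Two-Points Condition.

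\section{Discussion of requirements}
Zero forcing alone does not imply universal identifiability. One end of a path on at least three vertices is a zero forcing set, but the other end is then dominated by its hidden neighbour. The penta-sun discussed in~\cite{burgarth} has zero forcing number $3$, while its five leaves give $u\ge5$. Zero transition probabilities are also essential. On a complete graph every vertex dominates every other, so Lemma~\ref{dominate} gives $u\ge S-1$.

The two parts of Definition~\ref{univ} cannot be merged into a lumping statement about all finite chains. Suppose that $A$ is a timed forcing set and that $a\in A$ has two hidden neighbours $y$ and $z$. Add a state whose row is the average of rows $y$ and $z$, and divert to it a small probability $\varepsilon$ from each of $P_{ay}$ and $P_{az}$. The result is equivalent to $P$. It does not lump onto $P$: the rows of the matrix $R$ in Lemma~\ref{linear} are linearly independent, so no single state of $P$ has the same future observations as the new one.

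Only finitely many powers are needed. The proof of Lemma~\ref{linear} uses $(P^n)_{ab}$ for $n\le2\tau+2$. If $A$ is $m$-dense, Lemma~\ref{generic} shows that the columns of $F_1,\dots,F_m$ span $\mathbb{R}^W$ for almost every chain. Extended by zero, they lie in the span of the $P^ne_a$ with $n\le m$ and $a\in A$. The same holds for rows, so we may take $\tau=m$. On a random regular graph, $O(S/q)$ observed states and the first $O(q)$ powers therefore suffice for almost every chain, for any $q$ up to a small multiple of $\log S$.

This trade-off is optimal up to a constant factor. Given $k$ observed states and a time $N$, form a chain on the pairs $(b,j)$ with $b\in A$ and $0\le j<N$, together with one absorbing state. Identify $(b,0)$ with $b$, and let $(b,j)$ move to $(b,j-1)$ for $j\ge1$. Let $a$ jump to $(b,j)$ with the probability that $P$, started at $a$, first returns to $A$ at time $j+1$ and at $b$. The remaining probability goes to the absorbing state. This chain reproduces the data up to time $N$. So uniqueness in the sense of (a) from the first $N$ powers requires $kN+1\ge S$.

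By compactness, Theorem~\ref{main} also gives a qualitative form of stability. If a sequence of arbitrary chains on $V$ has data converging to those of $P$ for $n\le2S$, then each of its limit points is a relabelling of $P$.

We have not characterised universal identifiability for all graphs. We also do not know whether the exceptional parameters in Theorem~\ref{girth} can be removed, or whether $S/\log S$ is the correct order for random regular graphs when all powers are used.

\section{Continuous time Markov chains}
Let $Q$ be a combinatorially symmetric rate matrix with a connected graph. The data are now $(e^{tQ})_{ab}$ for $a,b\in A$ and $t\ge0$. Equivalence, lumping and universal identifiability are defined as before, with rate matrices in place of stochastic matrices.

\begin{thm}
Theorems~\ref{main}, \ref{twopoints} and~\ref{girth} and Corollary~\ref{count} hold in continuous time under the same hypotheses, with timed forcing defined through $P=I+\eta Q$ for small $\eta>0$.
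\end{thm}

\begin{proof}
The data determine, and are determined by, the entries $(Q^n)_{ab}$, and hence the entries $((I+\eta Q)^n)_{ab}$. The silent vectors do not depend on $\eta$, since they are defined by the vanishing of an initial segment of powers. Given an equivalent rate matrix $Q'$, choose $\eta$ so small that $I+\eta Q$ and $I+\eta Q'$ are both stochastic. Reversibility and lumping are unaffected by this substitution, so Theorem~\ref{main} carries over. The sufficiency parts of the other results were proved by establishing timed forcing, and their exceptional sets remain null after taking the union over $\eta=1,\frac12,\frac13,\dots$. For necessity, apply Lemma~\ref{dominate} and use the rate matrices $P-I$ and $P'-I$.
\end{proof}

\end{document}
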